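# What the Backward Policy Hides: Convex Envelopes and the Loss of Mode Covering in $f$-Trajectory Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Fawkes and Hartford (2026) attach a trajectory balance loss to every $f$-divergence, so that the choice of $f$ controls how mode covering a GFlowNet is. The same loss also trains the backward policy. We ask which divergence is left for the forward policy once the backward policy has minimised it. On graphs with enough routes, the answer is a different $f$-divergence, given by a convex envelope. In the $\alpha$-family, nothing changes for $\alpha\le0$. For every $\alpha>0$, including Hellinger and standard trajectory balance, the whole penalty for under-sampling disappears. For diffusion samplers the formula is exact. In particular, the infimum of the log-variance loss over Markov backward drifts is zero however wrong the sampler is, both on-policy and off-policy. We also prove that gradient descent finds such backward policies, give an example in which joint training collapses as a result, and determine the fraction of backward rollouts needed to restore stability.

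## 1 Introduction

A GFlowNet (Bengio et al., 2021) builds an object along one of many trajectories, and the probability of the finished object is usually intractable. Trajectory balance (Malkin et al., 2022) avoids this probability by introducing a backward policy and comparing two distributions over trajectories. Fawkes and Hartford (2026) replace its squared error with a family of losses $\mathcal L_f$. For a given backward policy, the on-policy forward gradient of $\mathcal L_f$ is the gradient of an $f$-divergence.

The backward policy is often learned with the same loss. Had it been trained on the divergence itself, the data processing inequality would make the time reversal of the forward policy optimal. The forward policy would then face the chosen divergence between its samples and the target. Fawkes and Hartford observe that the on-policy backward gradient need not come from any $f$-divergence, and justify it by the validity of the loss. This leaves open what the backward policy learns, and whether the choice of $f$ survives.

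In this work we answer both questions. When an object is under-sampled, the backward policy can send the surplus reward down a rare route and leave all other routes balanced. This costs almost nothing unless the loss grows at least like $e^{|\Delta|}$ on negative residuals $\Delta$. Our contributions are as follows:

- We identify the loss left by the backward policy as a convex envelope. Markov backward policies approach it on finite graphs, and it is the exact infimum for diffusions (Propositions 4.4 and 5.1).
- We characterise the losses that are unaffected. For $\alpha>0$, the forward gradient at any backward policy near the envelope is close to that of a one-sided divergence (Propositions 4.2 and 4.7).
- We show that gradient flow hides errors from almost every initialisation, and that this can make joint Hellinger training drop a mode (Propositions 6.1 and 6.2).
- We prove that the time reversal is stable for all problems exactly when a fraction at least $\min(\alpha,1)$ of trajectories is resampled backward (Proposition 6.3).

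## 2 Related work

**GFlowNet losses and guarantees.** Malkin et al. (2023) relate trajectory balance to variational inference and note that its on-policy backward objective has a non-convex generator. Silva et al. (2024) train with other divergences. Hu et al. (2025) and Fawkes and Hartford (2026) match regression losses with $f$-divergences. Hu et al. (2026) bound the terminal error by the loss and a coverage ratio. They obtain sampling guarantees with a learned backward policy by assuming that this ratio stays bounded. Our results show that minimising over the backward policy can itself destroy that bound. Dall'Antonia et al. (2026) study a sampler that lowers the loss by avoiding errors, whereas our constructions keep the sampling distribution fixed.

**Learned backward policies.** Shen et al. (2023) and Jang et al. (2024) observe that finitely many observed trajectories under-determine the flow. Jang et al. attribute under-exploitation to backward mass on unobserved trajectories, which is a finite-data form of the mechanism studied here. They, and Gritsaev et al. (2025), train the backward policy by maximum likelihood instead.

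The closest work is Sanokowski et al. (2025). They show by counterexamples that the log-variance loss for diffusion bridges (Richter and Berner, 2024) violates data processing, and they report unstable training. We compute the size of the violation for the whole loss family and for general samplers and targets. For the log-variance loss, no positive lower bound remains.

**Relaxation.** That rapid oscillation replaces an integrand with its convex envelope is classical (Young, 1969; Ekeland and Temam, 1976). We realise such oscillations within Markov policies through a random Doob $h$-transform.

## 3 Motivation in Diffusion Samplers

**A wrong sampler with zero loss.** Let $\pi_F$ be Brownian motion in $\mathbb R^d$ on $[0,1]$, started from $\mathcal N(0,I)$. It samples $\mathcal N(0,2I)$. For $m>0$ and $y\in\mathbb R^d$, put

$$U(t,x)=\log\big[\mathcal N(x;0,(1+t)I)+m\,\mathcal N(x;y,tI)\big],\qquad R=e^{U(1,\cdot)}.$$

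The total variation distance from the sampler to the normalised reward can be arbitrarily close to one.

Let the backward policy $\pi_B$ have drift $\nabla U$. Started from $R$, it reverses Brownian motion started from $\mathcal N(0,I)+m\delta_y$. Hence $R\pi_B=\pi_F+m\mathbb W_y$, where $\mathbb W_y$ is Wiener measure started at $y$. Since $\mathbb W_y$ and $\pi_F$ are mutually singular, the residual $\Delta=\log\frac{d\pi_F}{d(R\pi_B)}$ vanishes on almost every sampled path.

**The example survives discretisation.** Let $h=1/N$, and use the usual Gaussian kernels

$$X_{k+1}\mid X_k\sim\mathcal N(X_k,hI),\qquad X_k\mid X_{k+1}\sim\mathcal N\big(X_{k+1}+h\nabla U((k+1)h,X_{k+1}),\,hI\big).$$

All densities are now positive. Let $\Delta_N=\log[\pi_F/(R\pi_B)]$ be the resulting residual.

**Proposition 3.1.** *For $d\ge3$ and any fixed $m>0$ and $y$, the trajectory balance loss satisfies $\frac12\mathbb E_{\pi_F}\Delta_N^2=O(1/N)$. For $m=0$, where the sampler is exact, it equals $d/(8N)+O(N^{-3/2})$.*

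A sampling error that does not shrink with $N$ therefore costs the same order as discretisation error. All proofs are in Appendix A.

## 4 Minimising over the Backward Policy for Arbitrary $f$-Divergences

### 4.1 Background

Consider a finite DAG with a unique source $s_0$, whose sinks are the terminal states. Policies are Markov and strictly positive, and so is the reward $R$. Let $p$ be the terminal law of $\pi_F$, and let $p_\star=R/Z_\star$ be the target. For a trajectory $\tau$ ending at $X=x$, define

$$\Delta(\tau)=\log\frac{Z\pi_F(\tau)}{R(x)\pi_B(\tau\mid x)},\qquad r(x)=\frac{R(x)}{Zp(x)},\qquad \bar\Delta(x)=-\log r(x).$$

We call $x$ *under-sampled* if $r(x)>1$. The *reversal* is the Markov backward policy $\pi_F(\tau\mid x)$, for which $\Delta=\bar\Delta(X)$.

Let $f\in C^2(0,\infty)$ satisfy $f''>0$, $f(1)=0$ and $f'(1)=f''(1)=1$. The $f$-trajectory balance loss under a behaviour law $\mu$ is

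$$\mathcal J_\mu(\pi_B,Z)=\mathbb E_\mu\,\ell(\Delta),\qquad \ell(t)=\mathcal L_f(t)=\int_0^t\big(f'(e^u)-1\big)\,du .$$

The $\alpha$-family is

$$\mathcal L_\alpha(t)=\frac{e^{(\alpha-1)t}-1-(\alpha-1)t}{(\alpha-1)^2}.$$

It contains the forward KL ($\alpha=0$), Hellinger ($\alpha=\frac12$), trajectory balance ($\alpha=1$, meaning $t^2/2$) and Pearson ($\alpha=2$) losses.

### 4.2 The Envelope Loss

For every backward policy, the ratio $v=e^{-\Delta}$ satisfies

$$\mathbb E_{\pi_F}[v\mid X]=r(X). \tag{1}$$

The backward policy can spread $v$ but cannot move its mean. What matters is therefore convexity of the loss in $v$, which does not follow from convexity in $\Delta$.

**Definition 4.1.** Let $\psi(v)=\ell(-\log v)$, and let $\check\psi$ be its largest convex minorant on $(0,\infty)$. The *envelope loss* is

$$\boxed{\check\ell(t)=\check\psi(e^{-t}).}$$

We also write $\kappa=\liminf_{t\to\infty}e^{-t}\ell(-t)$.

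**Proposition 4.2.**

1. *The function $\check\ell$ is convex and equals $\ell$ on $[0,\infty)$. Hence $\check\ell=\mathcal L_{\check f}$ for the convex generator $\check f(u)=\int_1^u(1+\check\ell'(\log t))\,dt$.*
2. *We have $\check\ell=\ell$ if and only if $\ell''+\ell'\ge0$.*
3. *If $\kappa=0$, then $\check\ell(t)=\ell(\max(t,0))$. This case includes every $f$ with $f(0+)<\infty$.*
4. *If $\kappa>0$, then $\mathrm{TV}(p,p_\star)\le c_f\sqrt{\mathcal J_{\pi_F}(\pi_B,Z)}$, where $c_f$ depends only on $f$.*

**Example 4.3.** For $\mathcal L_\alpha$ we have $\ell''+\ell'=1+\alpha\ell'$. This is positive everywhere when $\alpha\le0$, so these losses are unchanged. When $\alpha>0$ we have $\kappa=0$, and the negative half of the loss is erased. The same happens for Jensen–Shannon.

### 4.3 Reaching the Envelope with Markov Policies

Jensen's inequality and (1) make the envelope a lower bound on-policy. The difficulty in reaching it is that a Markov backward policy forgets its starting point.

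A *cut* is a set of edges, or of non-initial states, that every complete trajectory meets exactly once. Let $C$ be the element met, and let $K(x,c)=\pi_F(C=c\mid X=x)$. Define

$$\chi=\mathbb E_\mu\sum_cK(X,c)^2,\qquad \eta=\min_\rho\,\mathbb E_\mu|r(X)-\rho(C)|.$$

Here $\chi$ is the probability that two independent reversed trajectories from $X$ meet at the cut. The quantity $\eta$ measures how well the cut predicts the terminal error.

**Proposition 4.4.** *Every backward policy satisfies $\mathcal J_{\pi_F}\ge\mathbb E_p\check\ell(\bar\Delta)$. Conversely, for every $M\ge1$ and $\delta>0$ there is a constant $c=c(f,M,\delta)$ with the following property. For every graph, forward policy, reward and $Z$ with $1/M\le r\le M$, every cut and every $\mu$,*

$$\inf_{\pi_B}\mathcal J_\mu(\pi_B,Z)\le\mathbb E_\mu\check\ell(\bar\Delta)+\delta+c\,(\eta+\sqrt\chi).$$

So the gap between the optimal on-policy loss and the envelope tends to zero as $\eta,\chi\to0$. The upper bound allows any exploration scheme that is fixed before $\pi_B$ is chosen.

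If $\kappa=0$ and $Z$ is also learned, we may lower $Z$ until $r\ge1$ everywhere. The envelope term is then zero, whatever the forward policy. The same upper bound holds for the expected DevGrad loss, which minimises over $Z$ within each batch.

**Example 4.5 (any-order generation).** Suppose every terminal state has at least $n\ge8$ parents, as when $n$ coordinates are filled in any order. Take any $\pi_F$ and $R$, set $Z=\min_xR(x)/p(x)$, and let $M=\max r$.

Each $x$ has a last edge of reversal probability $w\le1/n$. Divide the reversal probabilities of the other last edges by $r(x)$, and give the remaining mass to this one. Then $v=1$ unless this edge is used, in which case $1\le v\le M/w$. The conditional loss is at most $w\psi(M/w)$, so

$$\mathcal J_{\pi_F}\le\frac{M^{1-\alpha}}{(1-\alpha)^2n^\alpha}\ \ (0<\alpha<1),\qquad \frac{\log^2(Mn)}{2n}\ \ (\alpha=1),\qquad\frac{\log(Mn)}{(\alpha-1)n}\ \ (\alpha>1).$$

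Trajectory balance can thus hide density ratios as large as $e^{o(\sqrt n)}$.

**Example 4.6 (two parents suffice).** Let $\mu=\pi_F$ be an $n$-step simple random walk, with states (time, position). Let $r(x)=\varrho(x/\sqrt n)$ for a fixed Lipschitz $\varrho:\mathbb R\to[1/M,M]$. Cut at time $n-k$, where $k=\lfloor\sqrt n\rfloor$. Then $\eta=O(\sqrt{k/n})$. Also $\chi\le\sum_x\max_c\pi_F(C=c,X=x)$. Splitting this sum at $|x|=T\sqrt n$ gives $\chi\le T^{-2}+O(T/\sqrt k)$ for each $T\ge1$. Both quantities tend to zero.

### 4.4 The Forward Gradient

The envelope also determines the forward update, however the backward policy was found.

**Proposition 4.7.** *Let $\ell=\mathcal L_\alpha$ with $\alpha>0$, and let $Z=Z_\star$. Write $S=\nabla_\theta\log\pi_F(\tau)$ and $a=\max(\bar\Delta(X),0)$. For any backward policy, put $\gamma=\mathcal J_{\pi_F}-\mathbb E_p\check\ell(\bar\Delta)$. Then*

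$$\big\|\mathbb E_{\pi_F}\nabla_\theta\ell(\Delta)-\nabla_\theta\mathcal D_{\check f}(p_\theta\|p_\star)\big\|\le\sqrt{2\gamma\,\mathbb E_{\pi_F}\big[e^{(\alpha-1)a}\|S\|^2\big]}+|\alpha-1|\,\gamma\max_\tau\|S\|.$$

**Example 4.8.** Remove a mode of mass $m$ from $p_\star$ and renormalise. The $\alpha$-divergence charges $m/\alpha+O(m^2)$, so lowering $\alpha$ protects the mode. The envelope divergence charges

$$(1-m)\int_1^{1/(1-m)}\ell'(\log u)\,du=\tfrac12m^2+O(m^3).$$

The penalty is now of second order, and its leading term is the same for every $\alpha>0$.

## 5 Generalisation to Diffusion Samplers

Let $\pi_F$ be the law of $dX_t=b(t,X_t)\,dt+dW_t$ on $[0,1]$, with $X_0\sim\mathcal N(0,I)$. Assume that $b$ is smooth and Lipschitz in space, uniformly in time, and that $R$ is positive and integrable.

A backward policy is now a diffusion run from time $1$ to time $0$, with unit diffusion coefficient and a Markov drift. We require its law to be equivalent to the reversal's, which excludes the singular policy of Section 3. The definitions of Section 4.1 carry over with Radon–Nikodym derivatives.

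**Proposition 5.1.** *Let $\mu\ll\pi_F$ satisfy $\mathbb E_\mu\ell(\bar\Delta+c)<\infty$ for all $c\in\mathbb R$. Then*

$$\inf_{\pi_B}\mathcal J_\mu(\pi_B,Z)\le\mathbb E_\mu\check\ell(\bar\Delta),$$

*with equality when $\mu=\pi_F$. If $\kappa=0$, then $\inf_{\pi_B,Z}\mathcal J_\mu=0$.*

For the squared loss, this says that

$$\inf_{\pi_B}\operatorname{Var}_\mu\Big[\log\frac{d\pi_F}{d(R\pi_B)}\Big]=0\qquad\text{whenever }\log(p/R)\in L^2(\mu).$$

This is consistent with the validity of the loss, because the infimum is not attained for a wrong sampler. But once the backward drift is minimised out, the loss gives all these samplers the same score. The forward KL loss, in contrast, retains exactly its terminal value on-policy.

## 6 Training Dynamics

We return to finite graphs and $\ell=\mathcal L_\alpha$. The backward policy has tabular softmax logits $\phi$, and training follows the expected gradient in continuous time.

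### 6.1 Gradient Flow Hides Errors

The forward descent direction splits as

$$-\mathbb E_{\pi_F}\nabla_\theta\ell(\Delta)=\sum_x\sigma(x)\nabla_\theta p(x)-\mathbb E_{\pi_F}\big[\ell'(\Delta)\nabla_\theta\log\pi_F(\tau\mid X)\big].$$

Here $\sigma(x)=-\mathbb E_{\pi_F}[\ell'(\Delta)\mid X=x]$ is the *signal* to sample $x$ more often. At the reversal it equals $\Lambda(r(x))$, where

$$\Lambda(v)=\frac{v^{1-\alpha}-1}{1-\alpha},$$

read as $\log v$ when $\alpha=1$. For $\alpha\le1$ this grows without bound as $x$ becomes more under-sampled.

For $\alpha>0$, let $v_\alpha=\alpha^{1/(\alpha-1)}$, so that $\Lambda(v_\alpha)=1/\alpha$. Thus $v_{1/2}=4$, $v_1=e$ and $v_2=2$. Let $w_s$ be the reversal probability of the parent $s$ of $x$, and put

$$\epsilon(x)=\max_s\,w_s\Lambda(r(x)/w_s).$$

For fixed $r(x)$, this tends to zero with $\max_sw_s$.

**Proposition 6.1.** *Let $\alpha>0$, and fix $\pi_F$ and $Z$ on any DAG. Gradient flow of $\mathcal J_{\pi_F}$ in $\phi$ converges. For almost every initialisation, the limit has the following properties.*

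1. *If $r(x)\ge1$, then $\sigma(x)\le1/\alpha+\epsilon(x)$.*
2. *If $r(x)>v_\alpha$ and each parent of $x$ is reached by a single path, then*

$$0<\sigma(x)\le\frac{\epsilon(x)}{1-v_\alpha/r(x)}.$$

In the second case, a state with many comparably likely routes loses almost all of its signal.

### 6.2 Mode Collapse under Joint Training

Consider three terminal states with $R=(\frac12-\delta,\frac12,\delta)$ and $Z=Z_\star=1$, where $0<\delta\le1/100$. The forward policy has one parameter $\theta$. It enters a branch with probability $\beta=e^\theta/(1+e^\theta)$, and otherwise goes to $x_1$.

Inside the branch it goes to the low-reward state $x_3$ with probability $3/4$. Otherwise it reaches the mode $x_2$ through one of $n$ equally likely intermediate states. The model cannot fit the target, so the loss decides whether the branch is worth entering.

**Proposition 6.2.** *Train this model on-policy with the Hellinger loss.*

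1. *With the backward policy frozen at the uniform one, $\beta$ converges to a limit of at least $1/5$.*
2. *With both policies trained simultaneously, at any two positive learning rates, training converges. For almost every initialisation, the limit satisfies $\beta\le8(\delta+1/n)$.*

Learning the backward policy makes the model abandon half of the target mass. For comparison, standard trajectory balance with the frozen backward policy has its equilibrium at $e^\theta=2^{1/4}(4\delta/3)^{3/4}/(\frac12-\delta)$. For small $\delta$ and $n\ge1/\delta$, joint Hellinger training therefore gives the mode less mass than the reverse KL does.

### 6.3 Backward Rollouts

Resampling trajectories from the backward policy is an established practice (e.g. Sendera et al., 2024). It escapes Proposition 4.4 because the behaviour law then depends on $\pi_B$. Fix $\pi_F$ and $Z$, take $\lambda\in[0,1]$, and consider

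$$\dot\phi=-\mathbb E_{\mu_\lambda}\nabla_\phi\ell(\Delta),\qquad \mu_\lambda(\tau)=(1-\lambda)\pi_F(\tau)+\lambda\,p(x)\pi_B(\tau\mid x).$$

**Proposition 6.3.** *For any $f$, the reversal is an equilibrium. It is linearly stable, modulo constant shifts of the logits at each state, if and only if*

$$\mathbb E_{\pi_F}\big[\ell''(\bar\Delta)+(1-\lambda)\ell'(\bar\Delta)\,\big|\,s\in\tau\big]>0$$

*at every state $s$ with at least two parents. For $\mathcal L_\alpha$, this holds for all graphs, forward policies and rewards if and only if $\lambda\ge\min(\alpha,1)$.*

For this guarantee, the forward KL needs no backward rollouts, Hellinger needs half, and trajectory balance needs all of them.

## 7 Conclusion

A backward policy that minimises the $f$-trajectory balance loss, given enough routes, replaces it with a convex envelope. In the $\alpha$-family, the penalty for under-sampling survives exactly when $\alpha\le0$. For the other losses, the effect can be avoided by freezing the backward policy or training it by maximum likelihood. Enough backward rollouts restore local stability.

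Our dynamical results use exact expected gradients and a forward policy that is frozen or of limited capacity. They do not claim that a fully expressive forward policy fails to converge, and they do not cover parameters shared between the two policies.

## Appendix A. Proofs and Derivations

### A.1 Proof of Proposition 3.1

**An exact formula.** Embed the forward chain in the Brownian motion $X_t$, and set $U(0,\cdot)=\log\mathcal N(\cdot\,;0,I)$. For $t\in(kh,(k+1)h]$, write $s=t-kh$ and $D=X_t-X_{kh}$. Let $G=\nabla U$ and $Q=\nabla^2U$, evaluated at $(t,X_t)$. Define

$$e_k(t)=U(kh,X_{kh})-U(t,X_t)+D\cdot G+\tfrac s2|G|^2 .$$

Expanding the Gaussian densities gives $\Delta_N=\sum_ke_k((k+1)h)$. Also $e_k(t)\to0$ as $t\downarrow kh$. For $k=0$ this holds because $X_0\ne y$ almost surely.

Since $e^U$ solves the heat equation, Itô's formula gives

$$dU=G\cdot dW+(\operatorname{tr}Q+\tfrac12|G|^2)\,dt,\qquad dG=Q\,dW+P\,dt,\qquad P=\nabla\operatorname{tr}Q+QG.$$

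Substituting, $de_k=(D+sG)\cdot dG+\frac s2|Q|^2dt$, where $|Q|$ is the Frobenius norm. Therefore

$$\Delta_N=\int_0^1(D+sG)\cdot Q\,dW+\int_0^1\Big[(D+sG)\cdot P+\tfrac s2|Q|^2\Big]dt. \tag{2}$$

The bounds below also justify convergence of the integrals at $t=0$.

**Moment bounds.** Constants $c$ may depend on $d,m,y$ and the moment order. Let $p_t=\mathcal N(0,(1+t)I)$, $g_t=\mathcal N(y,tI)$ and $e^a=mg_t/p_t$. Then $U=\log p_t+\log(1+e^a)$.

Put $\xi=1+|x|+|x-y|/\sqrt t$. We have $|\nabla a|\le\xi/\sqrt t$, $|\nabla^2a|\le\sqrt d/t$ and $\nabla^3a=0$. The first three derivatives of $a\mapsto\log(1+e^a)$ are bounded in absolute value by $\min(1,e^a)$. Hence

$$t^{j/2}|\nabla^j\log(1+e^a)|\le c\min(1,e^a)\,\xi^3,\qquad j=1,2,3.$$

Let $\vartheta=1-5/(2d)$, which lies in $(0,1)$ because $d\ge3$. For $q\ge1$, use $\min(1,e^a)^q\le e^{\vartheta a}$ and substitute $x=y+\sqrt t\,z$ to obtain

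$$\mathbb E\big[\min(1,e^a)^q\xi^{3q}\big]\le\int p_t^{1-\vartheta}(mg_t)^\vartheta\xi^{3q}\,dx\le c\,t^{d(1-\vartheta)/2}=c\,t^{5/4}.$$

It follows that $\Gamma=1+|D|/\sqrt h+\sqrt t\,|G|$ has all moments bounded uniformly in $t$ and $h$. It also follows that $\Theta=t|Q|+t^{3/2}|\nabla^3U|$ satisfies $\mathbb E\Theta^q\le c\,t^{5/4}$ for $q\ge2$. By Hölder's inequality,

$$\|\Gamma^2\Theta\|_2\le c\|\Theta\|_{9/4}\le c\,t^{5/9},\qquad\|\Theta^2\|_2\le c\,t^{5/8}\le c\,t^{5/9}.$$

Since $s\le\sqrt{ht}$, the two integrands in (2) are bounded by $\sqrt h\,t^{-1}\Gamma\Theta$ and $c\sqrt h\,t^{-3/2}(\Gamma^2\Theta+\Theta^2)$. Itô's isometry and Minkowski's inequality give

$$\|\Delta_N\|_2\le c\sqrt h\Big[\Big(\int_0^1t^{-8/9}dt\Big)^{1/2}+\int_0^1t^{-17/18}dt\Big]=O(\sqrt h).$$

**The case $m=0$.** Now $Q=-I/(1+t)$ and $P=(X_{kh}+D)/(1+t)^2$. We have $\mathbb E|D+sG|^2=d\cdot s+O(h^2)$, so the stochastic integral has second moment $dh/4+O(h^2)$.

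In the time integral, the $N$ terms $\int_{kh}^{(k+1)h}D\cdot X_{kh}\,(1+t)^{-2}dt$ are orthogonal, each of $L^2$ norm $O(h^{3/2})$. The rest of the integrand has norm $O(h)$. The time integral is therefore $O(h)$ in $L^2$, and the claim follows. ∎

### A.2 Proof of Proposition 4.2

Differentiation gives $v^2\psi''(v)=(\ell''+\ell')(-\log v)$, which proves part 2.

**Part 1.** The same identity shows that $\psi$ is convex on $(0,1]$, and $\psi(1)=\psi'(1)=0$. So $\psi(\min(v,1))$ is a convex minorant of $\psi$. It follows that $\check\psi=\psi$ on $(0,1]$, and that $\check\psi$ is nonnegative and nondecreasing on $[1,\infty)$. On $t\le0$, the function $\check\psi(e^{-t})$ is therefore convex and nonincreasing. It joins the convex nondecreasing function $\ell|_{[0,\infty)}$ at their common minimum, so $\check\ell$ is convex.

**Part 3.** For $1\le v<u$, convexity gives $\check\psi(v)\le\frac{v-1}{u-1}\psi(u)$. The lower limit of the right side as $u\to\infty$ is zero when $\kappa=0$. By Fubini's theorem,

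$$\int_0^\infty e^{-t}\ell(-t)\,dt=\int_0^\infty e^{-t}|\ell'(-t)|\,dt=1+f(0+).$$

Hence $f(0+)<\infty$ forces $\kappa=0$.

**Part 4.** The ratio $\psi(v)/\min(|v-1|,|v-1|^2)$ is continuous and positive for $v\neq1$. It tends to $\infty$ at $0$, tends to $\frac12$ at $1$, and has lower limit $\kappa$ at $\infty$. So it is at least some $c>0$. Writing $\mathcal J=\mathcal J_{\pi_F}$ and using (1),

$$\|p-R/Z\|_1=\mathbb E_p|r-1|\le\mathbb E_{\pi_F}|v-1|\le\sqrt{\mathcal J/c}+\mathcal J/c.$$

Also $\|p_\star-R/Z\|_1=|1-Z_\star/Z|\le\|p-R/Z\|_1$, so $\mathrm{TV}(p,p_\star)\le\|p-R/Z\|_1$. Since $\mathrm{TV}\le1$, we may take $c_f=2/\sqrt c$. ∎

### A.3 Proof of Proposition 4.4

The lower bound follows from $\psi\ge\check\psi$, Jensen's inequality and (1). The upper bound uses two lemmas.

**Lemma A.1.** *Given $M$ and $\delta$, there are $A\ge1$, a finite Borel partition $I_1,\dots,I_k$ of $[1/M,M]$, and mean-one random variables $V_j\in[1/A,A]$, such that $\mathbb E\psi(uV_j)\le\check\psi(u)+\delta$ for all $u\in I_j$.*

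*Proof.* The value $\check\psi(u)$ is the infimum of $\mathbb E\psi(uV)$ over positive, finitely valued $V$ of mean one. For each $u$, choose $V$ within $\delta/2$ of the infimum. By continuity of $\psi$ and $\check\psi$, the same $V$ is within $\delta$ on a neighbourhood of $u$. Take a finite subcover and make it disjoint. ∎

**Lemma A.2.** *For a positive function $H$ on the cut, let $KH(x)=\sum_cK(x,c)H(c)$. Then*

$$\pi_B^H(\tau\mid x)=\pi_F(\tau\mid x)\,\frac{H(C)}{KH(x)}$$

*is a Markov backward policy, with $v=r(X)H(C)/KH(X)$. If the $H(c)\in[1/A,A]$ are independent mean-one variables, independent of $\tau\sim\mu$, then $\mathbb E(KH(X)-1)^2\le A^2\chi$.*

*Proof.* The weight $\pi_F(\tau)H(C)$ is a product of positive edge weights $\omega(s\to s')$. For a cut made of states, assign $H(c)$ to the edges entering $c$. Let $W(s)$ be the total weight of paths from $s_0$ to $s$, and set

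$$\pi_B(s\mid s')=\frac{W(s)\,\omega(s\to s')}{W(s')}.$$

These kernels are normalised. Their product telescopes to $\pi_B^H$, because $W(x)=p(x)KH(x)$. Finally, $KH(x)$ has mean one and variance $\sum_cK(x,c)^2\operatorname{Var}H(c)$. ∎

Choose $\rho$ attaining $\eta$. By clipping, we may assume that it takes values in $[1/M,M]$. Independently for each $c$, draw $H(c)$ with the law of $V_j$, where $\rho(c)\in I_j$. Then

$$|v-\rho(C)H(C)|\le A^2\big(|r(X)-\rho(C)|+M|KH(X)-1|\big).$$

Let $L$ be a common Lipschitz constant of $\psi$ and $\check\psi$ on $[1/(MA^2),MA^2]$. Averaging over $\tau$ and $H$,

$$\begin{aligned}\mathbb E\psi(v)&\le\mathbb E\psi(\rho(C)H(C))+LA^2(\eta+MA\sqrt\chi)\\&\le\mathbb E_\mu\check\psi(r(X))+\delta+L\eta+LA^2(\eta+MA\sqrt\chi).\end{aligned}$$

Some realisation of $H$ does at least as well as this average. ∎

### A.4 Proof of Proposition 4.7

Let $u=\Delta-a$ and $\omega=e^{(\alpha-1)a}$. Direct substitution gives

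$$\ell(\Delta)=\ell(a)+\ell'(a)u+\omega\ell(u),\qquad\ell'(\Delta)=\ell'(a)+\omega\ell'(u).$$

If $a=0$, then $\ell'(a)=0$. If $a>0$, then $\ell'(a)>0$ and

$$\mathbb E[u\mid X]=\mathrm{KL}\big(\pi_F(\cdot\mid X)\,\|\,\pi_B(\cdot\mid X)\big)\ge0.$$

Since $\ell(a)=\check\ell(\bar\Delta)$, we obtain $\mathbb E[\omega\ell(u)]\le\gamma$.

Next, put $k(y)=e^y-1-y$. For $y\ge0$ we have $e^y-1=k(y)+y\le k(y)+\sqrt{2k(y)}$. For $y<0$, comparing derivatives gives $(1-e^y)^2\le2k(y)$. Taking $y=(\alpha-1)u$ yields

$$|\ell'(u)|\le\sqrt{2\ell(u)}+|\alpha-1|\,\ell(u), \tag{3}$$

which also holds for $\alpha=1$.

Finally, $\mathbb E[S\mid X]=\nabla_\theta\log p(X)$, so $\mathbb E[\ell'(a)S]=\nabla_\theta\mathcal D_{\check f}(p_\theta\|p_\star)$. The difference of the two gradients is $\mathbb E[\omega\ell'(u)S]$. Apply (3) and the Cauchy–Schwarz inequality. ∎

### A.5 Proof of Proposition 5.1

Equation (1) still holds, and gives the on-policy lower bound.

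**Reweighted policies are admissible.** The marginal densities $p_u$ are smooth and positive. By Haussmann and Pardoux (1986), the reversal is a diffusion with unit coefficient and drift $-b+\nabla\log p_u$.

Fix $t\in(0,1)$ and a Borel function $H:\mathbb R^d\to[1/A,A]$. For $u>t$, let $h_u(x)=\mathbb E_{\pi_F}[H(X_t)\mid X_u=x]$. This is a ratio of two positive solutions of the Fokker–Planck equation, so it is smooth. In reverse time, $h_u(X_u)$ is a bounded positive martingale converging to $H(X_t)$.

By Itô's formula and Girsanov's theorem, reweighting the reversal by $H(X_t)/h_1(X_1)$ adds $\nabla\log h_u$ to its drift on $(t,1]$ and leaves it unchanged at earlier times. The new law is equivalent to the reversal. Lemma A.2 therefore applies when $C$ is the cube containing $X_t$ in a dyadic partition of $\mathbb R^d$.

**Choosing the cuts.** Fix $M$ and $\delta$, and apply Lemma A.1. Add the cell $I_0=(0,\infty)\setminus[1/M,M]$, with $V_0=1$. Let $j(x)$ be the index of the cell containing $r(x)$.

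For each integer $i\ge1$, choose compact sets $E_j\subset\{x:j(x)=j\}$ whose union contains $X_1$ with $\mu$-probability at least $1-1/i$. They are at mutual distance at least $4\zeta$ for some $\zeta>0$. By continuity of paths, choose $t<1$ with $\mu(|X_t-X_1|>\zeta)\le1/i$.

Take dyadic cubes of diameter less than $\zeta$. Label each cube by the set $E_j$ nearest to its centre. The label of $C$ then equals $j(X_1)$ with probability at least $1-2/i$.

Under $\pi_F$, the law of $X_t$ given $X_1$ has no atoms. With $t$ fixed, refining the cubes therefore sends $\chi$ to zero, and we may arrange $\chi\le1/i$.

**Passing to the limit.** Draw the $H_i(c)$ independently, with the law of $V_j$ on cubes labelled $j$. By Lemma A.2, $KH_i(X_1)\to1$ in probability. Hence $\psi(v_i)-\psi(r(X_1)H_i(C))\to0$ in probability.

By convexity of $\ell$, both terms are bounded by $\psi(A^2r)+\psi(r/A^2)$, which is $\mu$-integrable. Dominated convergence and the agreement of labels give

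$$\lim_i\mathbb E\psi(v_i)=\mathbb E\psi\big(r(X_1)V_{j(X_1)}\big)\le\mathbb E_\mu\check\psi(r)+\delta+\mathbb E_\mu\big[\psi(r)\mathbf 1_{r\in I_0}\big].$$

For each $i$, some realisation of $H_i$ does at least as well as the average. Letting $M\to\infty$ and $\delta\to0$ proves the upper bound.

If $\kappa=0$, the bound is $\mathbb E_\mu\ell(\max(\bar\Delta,0))$. It tends to zero as $Z\downarrow0$, again by dominated convergence. ∎

### A.6 Proof of Proposition 6.1

**Lemma A.3.** *Let $V$ be real analytic on $\mathbb R^k$, and let $P$ be a smooth field of symmetric positive definite matrices. Suppose all forward solutions of $\dot z=-P\nabla V$ are bounded. Then each converges to a critical point. For almost every starting point, $\nabla^2V$ is positive semidefinite at the limit.*

*Proof.* Łojasiewicz's theorem, in the form given by Absil et al. (2005), says that a bounded curve converges if $\dot V\le-c\|\nabla V\|\|\dot z\|$ along it for some $c>0$, and $\dot V=0$ implies $\dot z=0$. Both conditions hold here.

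Lee et al. (2019) prove the following for any $C^1$ map with everywhere invertible Jacobian. The points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Apply this to the time-one map. Its Jacobian at a critical point is $\exp(-P\nabla^2V)$, which has such an eigenvalue whenever $\nabla^2V$ has a negative one. ∎

The loss is analytic in $\phi$, and it diverges if any backward probability tends to zero. The sum of the logits at each state is conserved. Solutions are therefore bounded, and Lemma A.3 applies.

Take a limit with positive semidefinite Hessian. Fix $x$, and vary only $q_s=\pi_B(s\mid x)$. Let $J(q)=\mathbb E[\ell(\Delta)\mid x]$ and $\sigma_s=\mathbb E[\Lambda(v)\mid s\to x]$, so that $\sigma(x)=\sum_sw_s\sigma_s$. The mixed derivatives of $J$ vanish. Using $\ell''+\ell'=1+\alpha\ell'$,

$$\frac{\partial J}{\partial q_s}=\frac{w_s\sigma_s}{q_s},\qquad\frac{\partial^2J}{\partial q_s^2}=\frac{w_s(1-\alpha\sigma_s)}{q_s^2}.$$

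The first-order condition on the simplex gives

$$w_s\sigma_s=q_s\,\sigma(x)\quad\text{for all }s. \tag{4}$$

At most one parent has $\sigma_s>1/\alpha$, since moving mass between two such parents would have negative curvature. Moreover, $\Lambda$ is concave and increasing, and $\mathbb E[v\mid s\to x]=r(x)q_s/w_s$. Hence $w_s\sigma_s\le\epsilon(x)$ for every $s$. Summing over parents proves part 1.

In part 2, $v$ takes the single value $v_s=r(x)q_s/w_s$ on the edge $s\to x$, so $\sigma_s=\Lambda(v_s)$. Since $\sum_sw_sv_s=r(x)>v_\alpha$, exactly one parent $s_*$ has $v_{s_*}>v_\alpha$. The others have $q_s\le w_sv_\alpha/r(x)$, so $q_{s_*}\ge1-v_\alpha/r(x)$. Now apply (4) at $s_*$. ∎

### A.7 Proof of Proposition 6.2

Let $q$ be the backward distribution at $x_2$. Define

$$a(q)=\sum_{i=1}^n\sqrt{q_i/n}\in(0,1],\qquad k(q)=-\frac1n\sum_{i=1}^n\log(nq_i).$$

The three ratios are $r_1=(\frac12-\delta)/(1-\beta)$, $r_2=2/\beta$ and $r_3=4\delta/(3\beta)$. The signals are $\sigma_2=2(a\sqrt{r_2}-1)$, and $\sigma_i=2(\sqrt{r_i}-1)$ for $i=1,3$. Rescale time so that the forward learning rate is one. Then

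$$\dot\theta=\beta(1-\beta)\big(\tfrac14\sigma_2+\tfrac34\sigma_3-\sigma_1\big)=c(\theta)\,\big(a(q)-m(\theta)\big),$$

where

$$c(\theta)=(1-\beta)\sqrt{\beta/2},\qquad m(\theta)=2\sqrt{1-2\delta}\,e^{\theta/2}-\sqrt{6\delta}.$$

**Part 1.** Here $a=1$, so $\theta$ converges to the root of $m=1$. At this root $e^\theta\ge1/4$, that is, $\beta\ge1/5$.

**Part 2: convergence.** Up to terms free of $q$, the conditional loss at $x_2$ is $b(\theta)a(q)+2k(q)$, where $b=4\sqrt{2/\beta}$ and $b'<0$. Set

$$V(\theta,\phi)=b(\theta)a(q)+2k(q)-\int_0^\theta b'(u)m(u)\,du .$$

With backward learning rate $\nu>0$, the dynamics are

$$\dot\theta=-\frac{c}{|b'|}\,\partial_\theta V,\qquad\dot\phi=-\frac{\nu\beta}4\,\nabla_\phi V.$$

The parameter $\theta$ stays bounded, because $m<0$ for very negative $\theta$ and $m>1$ for large $\theta$. Since $V$ decreases, $k(q)$ stays bounded. The sum of the logits is conserved, so $\phi$ stays bounded too.

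Lemma A.3 now gives convergence. For almost every start, the Hessian of $V$ at the limit is positive semidefinite. So the limit satisfies the first- and second-order conditions in $q$ used in Appendix A.6.

**Part 2: the limit.** At the limit, $m=a\le1$. Since $\delta\le1/100$, this gives $e^\theta\le2/5$, and so $r_2\ge7$. The bound in Proposition 6.1(2) becomes

$$2(a\sqrt{r_2}-1)\le\frac{2\sqrt{r_2/n}}{1-4/7}.$$

Thus $a\le r_2^{-1/2}+\frac73n^{-1/2}$. Using $r_2^{-1/2}\le e^{\theta/2}/\sqrt2$ and $a=m$,

$$\big(2\sqrt{0.98}-2^{-1/2}\big)\,e^{\theta/2}\le\sqrt6\,\big(n^{-1/2}+\delta^{1/2}\big).$$

The coefficient on the left exceeds $5/4$. Squaring gives $\beta\le e^\theta\le8(1/n+\delta)$. ∎

### A.8 Proof of Proposition 6.3

Let $T=\nabla_\phi\log\pi_B(\tau\mid X)$, so that $\dot\phi=\mathbb E_{\mu_\lambda}[\ell'(\Delta)T]$. At the reversal we have $\mu_\lambda=\pi_F$, $\Delta=\bar\Delta(X)$ and $\mathbb E[T\mid X]=0$. It is therefore an equilibrium.

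Differentiate $\mu_\lambda$, $\ell'(\Delta)$ and $T$ in turn, and use $\mathbb E[\nabla_\phi T\mid X]=-\mathbb E[TT^\top\mid X]$. The Jacobian is

$$-\mathbb E\big[g(\bar\Delta)\,TT^\top\big],\qquad g=\ell''+(1-\lambda)\ell'.$$

Given $X$, the scores of successive backward choices are martingale differences. The matrix is therefore block diagonal over states. Its block at $s$ is

$$-\mathbb E\big[g(\bar\Delta)\mathbf 1_{s\in\tau}\big]\,\big(\operatorname{diag}w-ww^\top\big),$$

where $w$ is the reversal distribution over the parents of $s$. The last factor is positive definite modulo constants. This proves the stability criterion.

For $\mathcal L_\alpha$,

$$g(t)=\frac{(1-\lambda)+(\lambda-\alpha)e^{(\alpha-1)t}}{1-\alpha}\quad(\alpha\ne1),\qquad g(t)=1+(1-\lambda)t\quad(\alpha=1).$$

If $\lambda\ge\min(\alpha,1)$, then $g>0$ everywhere. Otherwise $g(t)<0$ for all sufficiently negative $t$. In that case, a sufficiently under-sampled terminal state with two parents makes the reversal unstable. ∎
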